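# Learning from Preferences without a Reward Model: A Computational Comparison under Two-Sided Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to learn from offline preferences when the optimal policy is loglinear at every token but no reward model is available. We assume two-sided coverage: on every response, the optimal and reference policies agree up to a factor $C$. Direct preference optimization (DPO) then needs only polynomially many comparisons, and reinforcement learning from human feedback (RLHF) with a linear reward needs only polynomial time. We show that, without the reward model, the running time is a power of the policy dimension $d_P$ whose exponent is governed by $C$. For binary tokens we give an algorithm with exponent $O(\log^2 C)$, whatever the horizon and accuracy. For arbitrary vocabularies it runs in polynomial time at every fixed temperature. Conversely, unless learning parity with noise has substantially faster algorithms than are known, every learner needs exponent $\Omega(\log C/(\log\log d_P)^2)-O(1)$. Thus the cost of skipping the reward model survives even when the data cover the optimal policy in both directions and no token is rare.

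## 1 Introduction

RLHF fits a reward model to comparisons and then optimizes it. DPO (Rafailov et al., 2023) fits the policy itself. Nika et al. (2024) compared the two for linear rewards and loglinear policies. They found that approximate optimization leaves the statistical comparison unchanged, and that DPO has the advantage when the policy is realizable but the reward is not.

In their setting, DPO is logistic regression. Their extension to deterministic Markov decision processes preserves this by making the occupancy measure loglinear. A language model, however, has a softmax at each token. Two responses pass through different prefixes, so their normalizers do not cancel and the DPO loss is nonconvex. This leads to our question.

*When coverage is good and the policy is realizable, can preferences be turned into a policy as efficiently without a reward model as with one?*

| Model | Sufficient comparisons, time unrestricted | Time, upper bound | Time, conditional lower bound |
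|---|---|---|---|
| Linear reward | polynomial | polynomial | – |
| Loglinear policy | polynomial | $(d_PBC)^{O(\log^2C)}\cdot\mathrm{poly}$ | $d_P^{\,\Omega(\log C/(\log\log d_P)^2)-O(1)}$ |

*Table 1: Bounds for binary tokens. Here $B$ bounds the policy parameter, and polynomials are in all parameters, including $C$.*

Our contributions are the following.

- We give an algorithm whose exponent depends only on coverage (Theorem 5.1). It uses ordinary offline data with one label per pair.
- We prove that the exponent must grow with $C$ (Theorem 5.2). The bound applies to every loss, architecture and sample size. It rules out polynomial time even when $C=d_P^{o(1)}$.
- For binary tokens and polynomial coverage, the problem is therefore solvable in quasi-polynomial time and, conditionally, not in polynomial time.

## 2 Related Work

**Comparisons of RLHF and DPO.** Following Nika et al. (2024), Shi et al. (2026) separate the paradigms through misspecification and sparsity, and Gopalan et al. (2025) study DPO as a misspecified estimator. Swamy et al. (2025) argue that the two coincide for matching classes under exact optimization. Song et al. (2024) and Kim et al. (2026) trace the limitations of offline methods to coverage. Our lower bound involves neither misspecification nor a shortage of statistical information.

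**Computational limits.** The closest work is Foster et al. (2025). For linear softmax policies, they show that poor coverage forces long running times, that exploration with proper policies is hard, and that resets permit efficient token-level learning. Kane et al. (2022) prove hardness for linear value functions without coverage. Rohatgi et al. (2025) prove hardness for misspecified next-token prediction. We know of no published counterpart to either of our theorems.

**Techniques.** Our algorithm uses polynomial lifting (Shalev-Shwartz et al., 2011) and matching losses (Auer et al., 1995). Localized polynomial regression appears in Daniely (2015). Hiding a signal by matching moments is standard in lower bounds (Diakonikolas et al., 2017). Our code combines the secret sharing of Shamir (1979) with the Hankel-matrix view of polynomial products used by Roşca et al. (2017). The main new device is a policy that repairs its own likelihood while keeping all probability ratios bounded.

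## 3 Formal Setting

### 3.1 Preliminaries

A prompt $x\sim\rho$ is answered by a response $y$ of $H$ tokens from a vocabulary of size $Y$. The state at step $h$ is $s_h=(x,y_{<h})$. We fix a reference policy $\mu$, a reward $r^*(x,y)\in[0,1]$ and a temperature $\beta\in(0,1]$. Write $V^\pi=\mathbb E_\pi r^*$. The objective $V^\pi-\beta\,\mathrm{KL}(\pi\|\mu)$ is maximized by $\pi^*\propto\mu e^{r^*/\beta}$. Divergences are averaged over prompts.

**Assumption 3.1 (Loglinear policy).** For known features $\psi(s,a)\in\mathbb R^{d_P}$ of norm at most $1$, let
$$\pi_\theta(a|s)\propto\mu(a|s)\exp\langle\theta,\psi(s,a)\rangle .$$
Then $\pi^*=\pi_{\theta^*}$ for some $\|\theta^*\|_2\le B$, where $B\geq1$.

**Assumption 3.2 (Two-sided coverage).** For all $x,y$, we have $1/C\le\pi^*(y|x)/\mu(y|x)\le C$.

Assumption 3.2 always holds with $C=e^{1/\beta}$. We therefore take $1\le L:=\ln C\le1/\beta$.

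### 3.2 Offline Learning from Preferences

Each sample consists of $x\sim\rho$, independent $y,y'\sim\mu(\cdot|x)$, and one label. The label prefers $y$ with probability $\sigma(r^*(x,y)-r^*(x,y'))$, where $\sigma$ is the sigmoid. This equals $\sigma(\beta\Delta^*)$, where
$$\Delta^*(x,y,y')=\ln\frac{\pi^*(y|x)}{\mu(y|x)}-\ln\frac{\pi^*(y'|x)}{\mu(y'|x)} .$$

RLHF minimizes the logistic loss over rewards $\langle\omega,\phi(x,y)\rangle$, with $\phi\in\mathbb R^{d_R}$, $\|\phi\|_2\le1$ and $\|\omega\|_2\le F$. DPO minimizes it over the implicit rewards $\beta\ln(\pi_\theta/\mu)$, with $\|\theta\|_2\le B$.

Either fit gives an estimate $\widehat\Delta$ of $\Delta^*$, which we clip to $[-2L,2L]$. Its *resampling policy* draws $y'\sim\mu$ and then draws $y$ with probability proportional to $\mu(y|x)e^{\widehat\Delta(x,y,y')}$. Rejection sampling does this with at most $C^4$ draws in expectation.

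### 3.3 Performance Metric

The regularized suboptimality gap is $\mathcal G(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^*)$. Our lower bound also covers the unregularized difference $V^{\pi^*}-V^\pi$.

A learner may evaluate $\mu$ and its features at unit cost, and may return any sampler. Running times are expected times and include drawing one response from that sampler.

## 4 Two-Sided Coverage: Exact Optimization

### 4.1 Theoretical Results

We first record a baseline obtained by standard arguments (Appendix A).

**Proposition 4.1.** *Under Assumption 3.2, the resampling policy achieves $\mathbb E\,\mathcal G\le\beta\epsilon$ in both of the following cases.*

*(a) The reward is linear, and RLHF runs for time $\mathrm{poly}(d_R,F,C,H,Y,1/\beta,1/\epsilon)$.*

*(b) Assumption 3.1 holds, and the DPO loss on $\mathrm{poly}(d_P,B,C,H,1/\beta,1/\epsilon)$ samples is minimized to within $\beta^2\epsilon/(50C^4)$.*

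### 4.2 Comparative Analysis

Statistically, the two models differ only by polynomial factors. But part (a) is an algorithm, whereas part (b) calls a nonconvex optimization oracle. The next section bounds the cost of doing without that oracle.

## 5 Two-Sided Coverage: Bounded Computation

### 5.1 Theoretical Results

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, there is a learner that achieves $\mathbb E\,\mathcal G\le\beta\epsilon$ with time and sample size*
$$(d_PBC)^{O(m)}\cdot\mathrm{poly}(H,Y,1/\beta,1/\epsilon).$$
*Here $m=O(\log^2C)$ if $Y=2$, and $m=C^{O(1)}$ for every $Y$.*

*Proof sketch.* We expand each normalizer around the current policy as a polynomial in $\theta^*$, with error proportional to the current token-level error. One convex problem fits this polynomial to the labels. A second fits a loglinear policy to the resulting sampler. Each round halves the error at the same degree, so the degree depends on neither $H$ nor $\epsilon$. See Appendix B. ∎

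In *learning parity with noise* (LPN) in dimension $k$, one must recover $\kappa\in\mathbb F_2^k$ from samples $(w,\langle w,\kappa\rangle+\text{noise})$. The vectors $w$ are uniform, and each label is flipped independently with probability $1/4$. The best known running time is $2^{O(k/\log k)}$ (Blum et al., 2003).

**Theorem 5.2.** *Let $b$ be sufficiently large and $2\le D\le b$. Let $q$ be the power of two in $[b^4,2b^4)$, and put $P=q^b$ and $k=D\log_2P$. There are $2^k$ instances with one prompt, $Y=2$, and common $\mu$ and $\psi$, which satisfy Assumptions 3.1 and 3.2 with*
$$d_P=qP,\qquad B=P,\qquad\beta=P^{-10},\qquad C=q^{40D},\qquad H\le C .$$
*At every state, each token has reference probability at least $1/C$.*

*Suppose a learner runs in time $T$ and, on each instance, returns with probability at least $2/3$ a policy satisfying*
$$\mathcal G(\widehat\pi)\le\beta\qquad\text{or}\qquad V^{\pi^*}-V^{\widehat\pi}\le\beta .$$
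*Then LPN in dimension $k$ can be solved in time $T\cdot P^{O(1)}$.*

*Proof sketch.* The optimal policy searches for a hidden codeword by testing candidates, one per token. A positive test reveals information about the key, so the policy follows it with a new sweep of tests that removes the easily detected Fourier components of its log-likelihood.

That repair may itself trigger a false positive and need repair. Each false positive is polynomially unlikely, yet widens the range of the log-likelihood by only $O(1/b)$. We can therefore afford $b$ repairs, after which failure has negligible probability. The remaining labels can be generated from LPN samples. See Appendix C. ∎

**Corollary 5.3.**

*(a) If LPN requires time $2^{k^{1/2+\delta}}$ for some $\delta>0$, no learner achieves $\mathcal G\le\beta$ in time $\mathrm{poly}(d_P,B,C,H,1/\beta)$ under Assumptions 3.1 and 3.2.*

*(b) If LPN requires time $2^{\Omega(k/\log k)}$, the instances above require time*
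$$d_P^{\,\Omega(\log C/(\log\log d_P)^2)-O(1)} .$$

*Proof.* All parameters are $P^{O(1)}$. For (a), take $D=b$, so that $k=(\log P)^{2-o(1)}$. For (b), use $2^k=P^D$ and $D=\log C/(40\log q)$. Both $\log q$ and $\log k$ are $\Theta(\log\log d_P)$. ∎

### 5.2 Comparative Analysis

**The role of dimensionality.** The reward dimension enters the running time with a fixed exponent. Under the LPN assumptions, the policy dimension cannot. The oracle in Proposition 4.1(b) then has no polynomial-time implementation, even on realizable data. This compares two modeling assumptions: the lower bound also applies to an RLHF learner that must build its reward model from $\psi$.

**The role of coverage.** Every fixed $C$ gives polynomial time. Under the assumption of Corollary 5.3(b), polynomial time fails as soon as $\log C$ grows faster than $(\log\log d_P)^2$. All $2^k$ candidate policies in the hard family have two-sided coverage. We do not assume coverage of all deterministic policies, which would allow only $C$ responses per prompt.

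**The role of $\beta$.** Since $C\le e^{1/\beta}$, Theorem 5.1 is polynomial at every fixed temperature with no coverage assumption. In that regime, the advantage of policy realizability identified by Nika et al. (2024) can be attained efficiently at any horizon. Under the LPN assumptions, it cannot at inverse-polynomial temperatures.

## 6 Concluding Discussion

For binary tokens, the exponent of $d_P$ lies between roughly $\log C$ and $\log^2C$. We do not close this gap, which is wider for large vocabularies. Our hard instances have inverse-polynomial $\beta$, and hence inverse-polynomial reward differences. Whether hardness under two-sided coverage persists at a constant reward gap remains open.

# Appendix

We use two standard facts.

- **Stochastic gradient descent (SGD).** For a convex $G$-Lipschitz loss on a ball of radius $R$, averaged projected SGD has expected excess risk $O(GR/\sqrt n)$.
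- **Bernstein's theorem** (Trefethen, 2013, Theorem 8.2). Suppose $f$ is analytic and bounded by $M$ in the ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$. Its degree-$m$ Chebyshev truncation has error at most $2M\varrho^{-m}/(\varrho-1)$ on $[-1,1]$.

## A Statistical Bounds (Section 4)

**Lemma A.1.** *The resampling policy satisfies $C^{-4}\le\widehat\pi/\mu\le C^4$ and*
$$\mathrm{KL}(\widehat\pi\|\pi^*)\le\tfrac12C^4\,\mathbb E(\widehat\Delta-\Delta^*)^2,$$
*where the expectation is over the data distribution.*

*Proof.* Fix $x,y'$. Let $p_t\propto\mu\exp((1-t)\Delta^*+t\widehat\Delta)$ for $t\in[0,1]$. Then $p_0=\pi^*$ and $C^{-4}\le p_t/\mu\le C^4$. Differentiating the normalizer gives
$$\mathrm{KL}(p_1\|p_0)=\int_0^1t\,\mathrm{Var}_{p_t}(\widehat\Delta-\Delta^*)\,dt .$$
Bound the variance by the second moment, change measure to $\mu$, and average over $x,y'$ using convexity of KL. ∎

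*Proof of Proposition 4.1.* Let $\mathcal R$ be the excess logistic risk before clipping. We have $\sigma'\ge1/10$ on $[-2,2]$, and $\beta L\le1$. Pinsker's inequality therefore gives $\mathbb E(\widehat\Delta-\Delta^*)^2\le50\mathcal R/\beta^2$. By Lemma A.1,
$$\mathrm{KL}(\widehat\pi\|\pi^*)\le25C^4\mathcal R/\beta^2.$$

In (a), the loss is convex and $2$-Lipschitz, so SGD gives $\mathbb E\mathcal R=O(F/\sqrt n)$.

In (b), the loss is $4\beta H$-Lipschitz in $\theta$ and equals $\ln2$ at $\theta=0$. Hoeffding's inequality on a $B/n$-net bounds $\mathbb E\mathcal R$ by the optimization error plus $O(\beta HB\sqrt{d_P\ln n/n})$. ∎

## B Upper Bound on the Running Time (Theorem 5.1)

**Lemma B.1.** *Let $p$ be a distribution on tokens, and let $A(\delta)=\ln\mathbb E_pe^{\delta}$. There is a polynomial $\widetilde A$ of degree $m$, with $m$ as in Theorem 5.1, such that*
$$|A(\delta)-\widetilde A(\delta)|\le C^{-22}\,\mathrm{Var}_p(\delta)\qquad\text{whenever }\|\delta\|_\infty\le8L .$$
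*The absolute values of its coefficients sum to at most $C^{O(m)}$.*

*Proof.* Put $w_a(\delta)=1/\mathbb E_pe^{\delta-\delta_a}$, which is at most $C^{16}$. Taylor's formula gives
$$A(\delta)=\mathbb E_p\delta+\frac12\sum_{a,a'}p_ap_{a'}(\delta_a-\delta_{a'})^2\int_0^1(1-t)\,w_a(t\delta)\,w_{a'}(t\delta)\,dt .$$
It thus suffices to approximate each $w_a$ uniformly to within $C^{-40}$.

If $Y=2$, then $w_a=1/(p_a+(1-p_a)e^u)$ for a single variable $u\in[-16L,16L]$. This function is analytic and bounded by $2C^{17}$ for $|\mathrm{Re}\,u|\le17L$ and $|\mathrm{Im}\,u|\le1$. After rescaling, Bernstein's theorem with $\varrho=1+1/(16L)$ gives degree $O(L^2)$.

In general, $Z=1/w_a$ lies in $[C^{-16},C^{16}]$. With $K=2C^{16}$, truncate $1/Z=K^{-1}\sum_{i\ge0}(1-Z/K)^i$ after $C^{O(1)}$ terms. Then replace the exponentials in $Z$ by Taylor polynomials of degree $O(L)$.

Both explicit expansions satisfy the coefficient bound. ∎

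Let $\lambda^*(s,a)=\ln(\pi^*(a|s)/\mu(a|s))$. The probability ratio of a prefix is an average of response ratios, so it lies in $[1/C,C]$. Hence $|\lambda^*|\le2L$. Let $\lambda_\theta$ be $\ln(\pi_\theta(a|s)/\mu(a|s))$ clipped to $[-2L,2L]$, and define
$$\mathcal E(\theta)=\mathbb E_\mu\sum_{h=1}^H(\lambda^*-\lambda_\theta)^2(s_h,y_h)\le16L^2H .$$

We describe one round from $\theta$ to $\theta'$. It uses fresh samples and a tolerance $\zeta$. Bounds on its outputs hold in expectation given $\theta$.

**Lifting.** At a state $s$, let $p\propto\mu e^{\lambda_\theta}$ and
$$\delta=\lambda^*-\lambda_\theta-\mathbb E_\mu(\lambda^*-\lambda_\theta)=\langle\theta^*,\psi-\mathbb E_\mu\psi\rangle-(\lambda_\theta-\mathbb E_\mu\lambda_\theta).$$
This is a known affine function of $\theta^*$, and $\|\delta\|_\infty\le8L$. Since $\mathbb E_\mu e^{\lambda^*}=1$,
$$\lambda^*=\lambda_\theta+\delta-\ln\mathbb E_\mu e^{\lambda_\theta}-A(\delta).$$
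Moreover, $\mathrm{Var}_p(\delta)\le C^4\,\mathbb E_\mu(\lambda^*-\lambda_\theta)^2$.

Replace $A$ by $\widetilde A$, sum along each response, and subtract. This gives features $\Phi(x,y,y')$ of norm at most $HC^{O(m)}$ such that
$$\mathbb E\big|\langle\Phi,(1,\theta^*)^{\otimes m}\rangle-\Delta^*\big|\le2C^{-18}\mathcal E(\theta).\tag{1}$$
Substituting the affine forms into the expansions of Lemma B.1 computes $\Phi$ in time $(d_P+1)^{O(m)}\mathrm{poly}(H,Y)$.

**Fitting the labels.** Let $\varphi(t)=\sigma(\beta\,\mathrm{clip}(t))$, with clipping to $[-2L,2L]$. For a label $o\in\{0,1\}$ and a prediction $t$, use the convex $1$-Lipschitz loss $\int_0^t(\varphi(u)-o)\,du$. Its conditional excess risk satisfies
$$\frac\beta{20}(\mathrm{clip}(t)-\Delta^*)^2\le\int_{\Delta^*}^t(\varphi(u)-\varphi(\Delta^*))\,du\le\beta L\,|t-\Delta^*| .$$

Run SGD on linear predictors in $\Phi$ of norm at most $(1+B)^m$, to excess risk $\beta\zeta/20$ within this class. By (1), the clipped predictor has squared error at most $40LC^{-18}\mathcal E(\theta)+\zeta$. By Lemma A.1, its resampling policy satisfies
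$$\mathrm{KL}(\widehat\pi\|\pi^*)\le20LC^{-14}\mathcal E(\theta)+C^4\zeta/2.\tag{2}$$

**Fitting the policy.** The loss $-\ln\pi_{\theta'}(y|x)$ is convex and $2H$-Lipschitz in $\theta'$. Run SGD with fresh prompts and responses drawn from $\widehat\pi$. This needs no labels. As $\theta^*$ is feasible, we obtain
$$\mathrm{KL}(\widehat\pi\|\pi_{\theta'})\le\mathrm{KL}(\widehat\pi\|\pi^*)+\zeta.$$

Write $\mathsf H^2(p,p')=\sum_a(\sqrt{p_a}-\sqrt{p'_a})^2$, which is at most $\mathrm{KL}(p\|p')$. The triangle inequality for $\mathsf H$ and the chain rule for KL give
$$\mathbb E_{\widehat\pi}\sum_h\mathsf H^2\big(\pi_{\theta'}(\cdot|s_h),\pi^*(\cdot|s_h)\big)\le4\,\mathrm{KL}(\widehat\pi\|\pi^*)+2\zeta .$$
At each state this squared distance is at least $\mathbb E_\mu(\lambda_{\theta'}-\lambda^*)^2/(4C^2)$. Using $\mu\le C^4\widehat\pi$ and (2), we conclude that
$$\mathcal E(\theta')\le320LC^{-8}\mathcal E(\theta)+16C^{10}\zeta\le\tfrac12\mathcal E(\theta)+16C^{10}\zeta .$$

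Start at $\theta=0$ and take $\zeta=\epsilon/(100C^{10})$. After $O(\log(HC/\epsilon))$ rounds, (2) shows that the last resampling policy has expected divergence at most $\epsilon$. Each round has the claimed cost. ∎

## C Lower Bound on the Running Time (Theorem 5.2)

Throughout, $b$ is sufficiently large. We may assume $T\le2^k$, since otherwise exhaustive search proves the theorem.

### C.1 The Code

Let $\mathbb F=\mathbb F_q$, and let $\Omega=\mathbb F[X]_{<8D}$ be the set of *words*. Put
$$N=|\Omega|=q^{8D}\le P^8,\qquad g=4\ln N,\qquad\tau=1/b .$$
A *key* is $\kappa\in(\mathbb F[X]_{<D})^b\cong\mathbb F_2^k$, and a *seed* is $\xi\in(\mathbb F[X]_{\le7D})^b$. They determine the word
$$z(\xi,\kappa)=\sum_{i=1}^b\xi_i\kappa_i.$$

For words $j,z$, let $\ell_j(z)$ be the fraction of $\alpha\in\mathbb F$ with $j(\alpha)=z(\alpha)$. Distinct words agree at fewer than $8D$ points. Hence
$$\ell_j(j)=1,\qquad0\le g\ell_j(z)\le256D^2\ln q/q\le\tau\quad(j\ne z).\tag{3}$$

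Each additive character of $\Omega$ is $(-1)^{\mathrm{Tr}\,\Lambda(z)}$ for a unique $\mathbb F$-linear functional $\Lambda$. Call it *exposed* if $\Lambda$ vanishes on $c\cdot\mathbb F[X]_{\le7D}$ for some nonzero $c\in\mathbb F[X]_{<D}$. Otherwise call it *hidden*.

Each such subspace has codimension $D-1$. The set $\mathcal B$ of exposed characters therefore has size at most $q^{2D-1}$. Viewed as a set of functionals, it contains $0$ and is closed under scalar multiplication.

**Lemma C.1.** *Let $\chi$ be hidden or trivial. From one LPN sample with secret $\kappa$, one can produce a uniform seed $\xi$ and a sign with conditional mean $\chi(z(\xi,\kappa))/2$.*

*Proof.* The trivial case needs no sample. If $\Lambda$ is hidden, the map $p\mapsto(c\mapsto\Lambda(pc))$ sends $\mathbb F[X]_{\le7D}$ onto the dual of $\mathbb F[X]_{<D}$. Thus $\xi\mapsto\mathrm{Tr}\,\Lambda(z(\xi,\cdot))$ is a linear surjection onto the dual of $\mathbb F_2^k$. Choose a uniform preimage of the sample's vector, and convert its label to a sign. ∎

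Since $|\mathcal B+\mathcal B|<N$, we can fix a functional $\Lambda_0\notin\mathcal B+\mathcal B$. Let $\Omega_1,\dots,\Omega_D$ be distinct level sets of $\Lambda_0$. No nonzero multiple of $\Lambda_0$ lies in $\mathcal B+\mathcal B$. Averaging uniformly over $\Omega$, we therefore have
$$\mathbb E[\chi\chi'\mathbf 1_{\Omega_l}]=q^{-1}\mathbf 1\{\chi=\chi'\}\qquad(\chi,\chi'\in\mathcal B).\tag{4}$$

Define $v=l\tau/D$ on $\Omega_l$ and $v=0$ elsewhere. By (4), every power of $v$ is orthogonal to every nontrivial exposed character.

### C.2 The Testing Process

A *record* consists of at most $b+1$ sweeps, numbered $t=0,\dots,b$. Sweep $t$ starts with a set $S$ of $t$ marked words. It tests the unmarked words in a fixed order, using one binary token for each.

- Token $1$ is an *alarm*. It marks the tested word and ends the sweep.
- A sweep with no alarm ends the record, which is then *quiet*.
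- A record with $b+1$ alarms is *exhausted*.

For each $z\in\Omega$, we define a law $p_z$ on records. The test of $j$ raises an alarm with odds $c_je^{g\ell_j(z)-g}$. The coefficient $c_j>0$ depends on the earlier sweeps but not on $z$. Up to a term independent of $z$, the log-probability of a partial record is
$$U(z)=\sum_{\text{alarms }j}g\ell_j(z)-\sum_{\text{tests }j}\ln\big(1+c_je^{g\ell_j(z)-g}\big).$$

At the start of sweep $t$, put $f_t=3+3\tau t$ and define the coefficients by
$$\ln(1+c_j)=U(j)+f_t-v(j)-\eta(j)\qquad(j\notin S).\tag{5}$$
Here $\eta:\Omega\to[-\tau/2,\tau/2]$ is a correction, chosen in Lemma C.3. The total effect on $z$ of this sweep's tests of other words is
$$\Gamma(z)=\sum_{j\notin S,\ j\ne z}\ln\big(1+c_je^{g\ell_j(z)-g}\big).$$

**Lemma C.2.** *For any choice of corrections, the following hold.*

*(a) At the start of sweep $t$, we have $2\tau-f_t\le U-g\mathbf 1_S\le t\tau$ and $\tau/2\le\ln(1+c_j)\le8$.*

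*(b) We have $0\le\Gamma\le N^{-2}$, and $\Gamma$ is $N^{-2}$-Lipschitz in $\eta$ for the supremum norm. Under $p_z$, each sweep has conditional probability at most $N^{-2}$ of an alarm at a word other than $z$.*

*(c) At the end of every record, $-7\le U-g\mathbf 1_S\le2$.*

*(d) Under every $p_z$, exhaustion has probability at most $2^{-8k}$.*

*Proof.* The first bound in (a) holds at $t=0$, and it implies the second by (5). By (3), the odds of all tests of words $j\ne z$ then sum to at most $Ne^{8+\tau-g}\le N^{-2}$. The same quantity bounds the sum of the absolute derivatives of $\Gamma(z)$ in the coordinates of $\eta$. This gives (b).

During the sweep, and before adding any alarm term, an unmarked word has
$$U\ge-f_t+v+\eta-\Gamma\ge-f_t-\tau=2\tau-f_{t+1}.$$
A marked word loses at most $\Gamma$, so the same lower bound holds for $U-g$. An alarm adds $g$ at the newly marked word and between $0$ and $\tau$ elsewhere. This completes the induction for (a), and also gives (c).

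The word $z$ can raise at most one alarm. Exhaustion thus has probability at most $(b+1)N^{-2b}\le N^{-b}=2^{-8k}$. ∎

### C.3 Removing the Exposed Characters

If sweep $t$ raises no alarm, the final value of $U+f_t$ is
$$u=\begin{cases}v+\eta-\Gamma&\text{off }S,\\ U+f_t-\Gamma&\text{on }S,\end{cases}$$
where $U$ on the right is taken at the start of the sweep. In particular, $|u|\le g+8\le q$. Because the sigmoid is nonlinear, we must control several powers of $u$.

**Lemma C.3.** *In each sweep, $\eta$ can be chosen so that $\mathbb E[\chi u^i]=0$ for all nontrivial $\chi\in\mathcal B$ and all $1\le i\le D$.*

*Proof.* Consider corrections of the form
$$\eta=\sum_{l=1}^D\sum_{\chi\in\mathcal B}\eta_{l,\chi}\,\chi\mathbf 1_{\Omega_l}.$$
For $1\le i\le D$ and $\chi\in\mathcal B$, equation (4) gives
$$(\mathcal L\eta)_{i,\chi}:=\mathbb E[\chi\,iv^{i-1}\eta]=\frac iq\sum_l(l\tau/D)^{i-1}\eta_{l,\chi}.$$
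For each $\chi$, this is a Vandermonde system. Its Lagrange polynomials have absolute coefficient sums at most $(2D/\tau)^D\le q^D$. Hence $\mathcal L$ is invertible, and in supremum norms
$$\|\mathcal L^{-1}\|\le|\mathcal B|\,q^{D+1}\le q^{3D}.$$

Let $R_i(\eta)=u^i-v^i-iv^{i-1}\eta$. On the ball $\|\eta\|_\infty\le\varrho:=q^{-3D-1}$, consider the map
$$\eta\mapsto-\mathcal L^{-1}\big(\mathbb E[\chi R_i(\eta)]\big)_{i,\chi}.$$
Note that $\varrho\le\tau/2$ and $N^{-2}\le\varrho^2$. Taylor's theorem and Lemma C.2(b) give two estimates.

- Off $S$, we have $|R_i|\le3D^2\varrho^2$, and $R_i$ is $3D^2\varrho$-Lipschitz in $\eta$.
- On $S$, we have $|R_i|\le2q^D$, and $R_i$ is $2D$-Lipschitz in $\eta$.

The set $S$ has measure at most $b/N$. The image of the map therefore has norm at most
$$q^{3D}(3D^2\varrho^2+2bq^{-7D})\le\varrho,$$
where we used $D\ge2$. Its Lipschitz constant is at most
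$$q^{3D}(3D^2\varrho+2Db/N)\le1/2.$$

The map thus has a fixed point. There, $\mathbb E[\chi u^i]=\mathbb E[\chi v^i]$ for all $\chi\in\mathcal B$, which proves the claim. ∎

The iteration converges geometrically. All coefficients along a record can therefore be computed to polynomially many bits in time $P^{O(1)}$. We use enough bits that rounding affects each simulated sample by less than $2^{-8k}$ in total variation.

### C.4 The Instances

A response consists of a seed, a record, and padding to a common length $H\le N^2$. Seed and padding tokens are fair bits with zero features.

For a key $\kappa$, the policy $\pi^*$ draws the record from $p_{z(\xi,\kappa)}$. The reference $\mu$ draws it from $p_0$. Define
$$r^*(y)=\frac12+\beta\ln\frac{\pi^*(y)}{\mu(y)}=\frac12+\beta\big(U(z(\xi,\kappa))-U(0)\big).$$

By Lemma C.2(c), the log-ratio has absolute value at most $g+9$. So $r^*\in[0,1]$, the regularized optimum is $\pi^*$, and Assumption 3.2 holds with $C=N^5=q^{40D}$. Alarm odds lie in $[\tau N^{-4}/2,\,e^8]$, so every token has probability at least $1/C$.

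To verify Assumption 3.1, index the $qP$ features by $(\alpha,\gamma)\in\mathbb F\times\mathbb F^b$. At a test of $j$, token $0$ has zero features, and token $1$ has
$$\psi_{\alpha,\gamma}=d_P^{-1/2}\,\mathbf 1\Big\{\sum_i\xi_i(\alpha)\gamma_i=j(\alpha)\Big\}.$$
Set
$$\theta^*_{\alpha,\gamma}=\frac{g\sqrt{d_P}}q\Big(\mathbf 1\{\gamma=(\kappa_i(\alpha))_i\}-\mathbf 1\{\gamma=0\}\Big).$$
Then $\langle\theta^*,\psi\rangle=g\ell_j(z)-g\ell_j(0)$, which is exactly the required change in log-odds. Finally, $\|\theta^*\|_2\le g\sqrt{2P}\le P$.

### C.5 Simulating the Comparisons

**Lemma C.4.** *From two LPN samples with secret $\kappa$, one can generate a labeled pair for instance $\kappa$ in time $P^{O(1)}$, with total variation error at most $2^{-7k}$.*

*Proof.* Under $\mu$, the record is independent of the seed. Draw two records from $p_0$, and abort if either is exhausted. Otherwise let $u,u'$ be their final functions.

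If the two seeds yield words $z,z'$, then the label, written as a sign, has mean $\tanh(\Delta/2)$, where
$$\Delta(z,z')=\beta\big(u(z)-u(0)-u'(z')+u'(0)\big),\qquad|\Delta|\le2\beta q\le P^{-9}.$$
Let $Q(z,z')$ be the degree-$D$ Taylor polynomial of $\tanh(\cdot/2)$, evaluated at $\Delta$. The Taylor coefficients have absolute value at most $1$, so
$$|Q-\tanh(\Delta/2)|\le P^{-9D}=2^{-9k},\qquad|Q|\le2P^{-9}.$$

The function $Q$ is a linear combination of products $u(z)^iu'(z')^{i'}$ with $i+i'\le D$. By Lemma C.3, its Fourier expansion uses only pairs $(\chi,\chi')$ in which each character is hidden or trivial. By Cauchy–Schwarz and Parseval,
$$\sum_{\chi,\chi'}|\widehat Q(\chi,\chi')|\le N\|Q\|_\infty\le1/4.$$

Choose $(\chi,\chi')$ with probability $4|\widehat Q(\chi,\chi')|$, and apply Lemma C.1 to each character independently. Use the two resulting seeds. As the label, output the product of the two signs and $\mathrm{sign}\,\widehat Q(\chi,\chi')$. With the remaining probability, use uniform seeds and a fair label.

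The seeds are uniform and independent of this choice. Given the seeds and records, the label therefore has mean exactly $Q$. Adding the Taylor, rounding and exhaustion errors proves the lemma. ∎

### C.6 Recovering the Key

Let $E$ be the event that a response has $\xi\ne0$ and marks the word $z=z(\xi,\kappa)$.

**Lemma C.5.** *If $\kappa\ne0$ and $\widehat\pi$ meets either guarantee of Theorem 5.2, then $\widehat\pi(E)\ge1/4$.*

*Proof.* Let $E_0\subseteq E$ be the event that $z\ne0$ and the first alarm is at $z$. A uniform seed gives $z=0$ with probability at most $q^{-7D}$. In the first sweep, $\ln(1+c_z)\ge3-3\tau/2$. With Lemma C.2(b), this gives $\pi^*(E_0)\ge0.9$ and $\mu(E_0)\le N^{-2}$.

If $\widehat\pi(E)<1/4$, data processing gives $\mathrm{KL}(\widehat\pi\|\pi^*)>1$. This handles the first guarantee.

Data processing also gives $\mathrm{KL}(\pi^*\|\mu)\ge0.45g-\ln2$. The second guarantee therefore implies
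$$\mathbb E_{\widehat\pi}[U(z)-U(0)]\ge0.45g-2.$$
By Lemma C.2(c), the integrand is at most $9+g\mathbf 1_E$. Hence $\widehat\pi(E)\ge0.45-11/g\ge1/4$. ∎

*Proof of Theorem 5.2.* Let $\kappa_0$ be the LPN secret. One *trial* proceeds as follows.

1. Choose a uniform invertible matrix $M$ and a uniform vector $\kappa_1$ over $\mathbb F_2$. Put $\kappa=M\kappa_0+\kappa_1$.
2. Convert LPN samples to samples for $\kappa$, by replacing $w$ with $w'=M^{-\top}w$ and adding $\langle w',\kappa_1\rangle$ to the label.
3. Run the learner on data from Lemma C.4 and draw one response, stopping after $100T$ steps.
4. Output its seed $\xi$ and a uniformly chosen marked word $j$, if there is one.

Call the trial successful if $\xi\ne0$ and $j=z(\xi,\kappa)$. The total simulation error is at most $100T\cdot2^{-7k}$, and $\kappa=0$ has probability $2^{-k}$. The time limit costs at most $1/100$ by Markov's inequality. By Lemma C.5, a trial succeeds with probability at least
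$$\frac{1/6-1/100-o(1)}{b+1}\ge\frac1{8b}.$$

A successful trial gives the linear equations $z(\xi,M\kappa_0+\kappa_1)=j$ for $\kappa_0$. Since $\xi\ne0$, the image of $z(\xi,\cdot)$ has at least $q^D$ elements. The key $\kappa$ and the learner's run are jointly independent of $M$. Thus, given success, any fixed wrong secret satisfies these equations with probability at most $q^{-D}$.

A batch of $2b$ independent trials is entirely successful with probability at least $(8b)^{-2b}\ge1/P$. In that case its equations determine $\kappa_0$, except with probability $2^kq^{-2Db}=2^{-k}$.

Run $O(P)$ batches, solve each linear system, and test each unique solution on $O(k)$ fresh LPN samples. This recovers $\kappa_0$ with probability at least $2/3$ in time $T\cdot P^{O(1)}$. ∎
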